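# Exact Convergence Rates for Rank-Based Monotone Frontier Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The free disposal hull and the empirical α-frontiers are ordinal: they commute with increasing changes of the output scale. Kernel smoothing gives up this property in the hope of gaining efficiency. We determine what giving it up can gain in rate when the density behaves like a known power $\beta\in[0,1)$ of the distance to the frontier. Under a local regularity condition, and at output levels where the frontier is not flat, no ordinal estimator converges faster than $n^{-2/(\beta+3)}$, even if it is tailored to the true distribution. Conversely, over Hölder classes of monotone frontiers with regular margins, an outlier-resistant ordinal estimator attains, in integrated loss, the slower of this rate and the unrestricted minimax rate. We also study single-index frontiers with an unknown increasing link, a smooth compactly supported input density and an independent inefficiency term of unknown law. There the index can be estimated from the inputs and the output ranks at the rate $n^{-(5-\beta)/(2\beta+6)}$, with a standard normal limit after studentization, and this rate is locally minimax for such data. When the density jumps at the frontier, the two rates are $n^{-2/3}$ and $n^{-5/6}$.

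**Key words:** Asymptotic normality; Equivariance; Minimax rate; Monotone support curve; Ranks; Transformation model.

## 1 Introduction

Consider $n$ independent firms with inputs $X_i\in\mathbb R_+^p$, output $Y_i\in\mathbb R_+$ and common law $P$. The upper boundary of the support is the graph of a nondecreasing function $\varphi$, the production frontier. Two standard estimators of $\varphi(x)$ are the free disposal hull (FDH) $\max\{Y_i:X_i\le x\}$ and the empirical α-frontier of Aragon et al. (2005), which is the α-quantile of the same outputs. If the density behaves like $\{\varphi(x)-y\}^\beta$ near a frontier with positive slopes, the FDH converges at the rate $n^{-1/(\beta+p+1)}$ (Daouia, Florens and Simar 2010). The α-frontiers lie below the FDH and cannot be faster.

Both estimators return an observed output, and the variability of this observation has been blamed for their poor efficiency. Martins-Filho and Yao (2008) therefore smooth the α-frontier in the output direction. Daouia, Gardes and Girard (2009) obtain the limit laws of the smoothed frontier for fixed, intermediate and extreme orders. In each regime the rate is the unsmoothed one, and their Lemma 1 shows that the smoothed frontier stays within a multiple of the bandwidth of an order statistic. The question behind these papers thus remains open. How accurate can an estimator be if it only selects an order statistic, and when does it pay to use the distances between outputs?

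We call an estimator *ordinal* if, for every increasing homeomorphism $g$ of $\mathbb R_+$,

$$\hat\varphi\big(x;(X_i,g(Y_i))_{i\le n}\big)=g\big(\hat\varphi(x;(X_i,Y_i)_{i\le n})\big).\tag{1.1}$$

We call it *fully ordinal* if it also commutes with such transformations of each input. The FDH and the empirical α-frontiers are fully ordinal, while their smoothed versions are not ordinal. The property matters whenever the output is a score or a quality index without a natural scale. Our answers involve the sequences

$$\delta_n=n^{-2/(\beta+3)},\qquad w_n=n\delta_n^2,\qquad \varepsilon_n=\delta_n\sqrt{w_n}=n^{-(5-\beta)/(2\beta+6)}.\tag{1.2}$$

i) For $-1<\beta<1$, Theorem 1 shows that no ordinal estimator is faster than $\delta_n$. This holds at every distribution that is regular, with a non-flat frontier, near the output level considered.

ii) For known $\beta\ge0$, Theorem 2 shows that the usual entropy bounds on the integrated risk remain attainable, down to $\delta_n$, by a fully ordinal estimator that tolerates a growing number of outliers. Corollary 1 deduces the exact minimax rates for frontiers of smoothness $s\ge1$ with regular margins. Abandoning (1.1) improves the rate if and only if $s(1-\beta)>2p$.

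iii) Theorem 3 concerns single-index frontiers with an unknown link, a smooth input density, independent inefficiency and known $\beta\in[0,1)$. A convex program in the inputs and output ranks estimates the index at the rate $\varepsilon_n$, which is faster than $n^{-1/2}$, and yields Gaussian confidence regions. It also estimates $\varphi(x)$ at the rate $\delta_n$ for any fixed number of inputs.

iv) Theorem 4 shows, for the same inefficiency laws, that the inputs and output ranks cannot detect any perturbation of the frontier of uniform size $o(\varepsilon_n)$.

The rates have a simple interpretation. Over a range of outputs of probability $w$, ranks measure lengths with an error of order $\sqrt{w/n}$. The best firm in this range lies at depth $(nw)^{-1/(\beta+1)}$. The two quantities balance at $w=w_n$, where both equal $\delta_n$. Averaging over $1/w_n$ such ranges gives $\varepsilon_n$.

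The unrestricted minimax rates, and the method of choosing a smallest enveloping set in a finite net, are classical; see Korostelev and Tsybakov (1993), Härdle et al. (1995) and Mammen and Tsybakov (1995). Reiß and Selk (2017) estimate linear functionals of a boundary by averaging blockwise extremes. They use two interlaced systems of blocks in their lower bound, as we do. The information in ranks has been studied in regular models, at the scale $n^{-1/2}$, by Bickel and Ritov (1997) and Hoff et al. (2014). With an unknown link, the standard rank estimator of the index is that of Han (1987), which is root-$n$ consistent (Sherman 1993). With a known link and $\beta=0$ the rate is $1/n$ (Chernozhukov and Hong 2004). Neumeyer et al. (2020) treat boundary regression with a parametric family of transformations. To our knowledge, the optimal rates of rank-based frontier estimation had not been identified.

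Subsection 2.1 lists the assumptions, Subsection 2.2 illustrates them and Subsection 2.3 states the results. All proofs are in the Appendix.

## 2 Main results

### 2.1 Assumptions

We write $u_+^\beta=u^\beta\mathbb 1(u>0)$ and denote Lebesgue measure by $\lambda$. The first assumption concerns one distribution and one point $x$ with $\varphi(x)>0$.

**Assumption 1.** *The support $\mathcal X$ of $X$ is bounded, $\varphi$ is bounded on $\mathcal X$, and $-1<\beta<1$.*

*(a) For $y$ near $\varphi(x)$ and all $x'\in\mathcal X$, the density is $f(x',y)=\{\varphi(x')-y\}_+^\beta\,\ell^2(x',y)$, where $\ell\ge0$ is bounded and Lipschitz in $y$, uniformly in $x'$.*

*(b) For some $L$ and all $u>0$, $\lambda\{x'\in\mathcal X:|\varphi(x')-\varphi(x)|\le u\}\le Lu$.*

Part (b) holds, for instance, if $\mathcal X$ is a box and one partial derivative of $\varphi$ is bounded away from zero.

For the global results, the marginal distribution functions $F_1,\dots,F_p,F_Y$ are continuous, and their supports are intervals. We use the scale-free loss

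$$D(\hat\varphi,\varphi)=\int|F_Y(\hat\varphi(x))-F_Y(\varphi(x))|\,dF_1(x_1)\cdots dF_p(x_p).$$

Let $d=p+1$ and $\zeta(x,y)=(1-F_1(x_1),\dots,1-F_p(x_p),F_Y(y))$. Let $A_P\subset[0,1]^d$ be the closure of the image of the production set under $\zeta$. It is a *lower set*: with any point, it contains all smaller points of the cube.

**Assumption 2.** *For some $\beta\ge0$, $\kappa>0$ and $L$, the class $\mathcal P$ of distributions satisfies:*

*(a) $P(\zeta(X,Y)\in E)\ge\lambda(E)^{\beta+1}/L$ for all $P\in\mathcal P$ and all measurable $E\subset A_P$.*

*(b) For each $\eta\in(0,1]$ there is a family $\mathcal C_\eta$ of at most $\exp(L\eta^{-\kappa})$ lower sets such that each $A_P$ is contained in some $E\in\mathcal C_\eta$ with $\lambda(E\setminus A_P)\le\eta$.*

The last two assumptions describe the index model.

**Assumption 3.** *The inefficiency $U$ is independent of $X$ and has density $f_U(u)=u_+^\beta\ell_U(u)$, where $0\le\beta<1$ and $\ell_U$ is positive and continuously differentiable on $[0,\infty)$. Moreover $\int_1^\infty (f_U')^2/f_U<\infty$.*

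For $\vartheta\in\mathbb R^{p-1}$, put $t_\vartheta(x)=x_1+\vartheta^\top(x_2,\dots,x_p)$.

**Assumption 4.** *We have $p\ge2$ and*

$$Y=G(T-U),\qquad T=t_\theta(X),\tag{2.1}$$

*where $G:\mathbb R\to\mathbb R_+$ is continuous and strictly increasing. The density of $X$ has compact support and is of class $C^m$ on $\mathbb R^p$, with $m+1\ge2/(1-\beta)$. For given $0<\alpha_0<\alpha_1<1$, the density $f_T$ of $T$ is positive on $[Q(\alpha_0),Q(\alpha_1)]$, where $Q$ is the quantile function of $Z=T-U$.*

The frontier is then $\varphi=G\circ t_\theta$. It is monotone when $\theta$ has nonnegative entries, a restriction that the proofs do not use. No smoothness of $G$ is assumed.

### 2.2 Examples

**Example 1.** Let $(X,Y)$ be uniform on $\{0\le y\le x\le1\}$. Assumption 1 holds with $\beta=0$ for $0<x<1$. The copula density is at least $1/2$ on its support, so Assumption 2 holds for this law with $\beta=0$ and any $\kappa$. The FDH has rate $n^{-1/2}$, and the estimator $x\max_i(Y_i/X_i)$ has rate $1/n$. By Theorems 1 and 2, the best integrated rate of an ordinal estimator is $n^{-2/3}$.

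**Example 2.** For $s\ge1$ and $\beta\ge0$, let $\mathcal H(s,\beta,L)$ be the class of laws on $[0,1]^d$ such that:

- the frontier $\varphi:[0,1]^p\to[1/2,1]$ is nondecreasing, with Hölder norm of order $s$ at most $L$;
- the density vanishes above the frontier and is at least $\{\varphi(x)-y\}^\beta/L$ below it;
- the marginal distribution functions have Hölder norm of order $\max(1,s/p)$ at most $L$ on $[0,1]$.

Order one means Lipschitz. The proof of Corollary 1 shows that Assumption 2 holds with $\kappa=p/s$.

**Example 3.** If $X$ is the vector of log-inputs, then (2.1) is a technology with Cobb-Douglas isoquants and arbitrary returns to scale. Exponential, half-normal and truncated normal inefficiencies satisfy Assumption 3 with $\beta=0$, and then $m=1$ suffices. Gamma laws with shape $\beta+1\in(1,2)$ are also covered.

### 2.3 Rates and asymptotic distributions

#### 2.3.1 A barrier for ordinal estimators of $\varphi(x)$.

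**Theorem 1.** *Under Assumption 1,*

$$\lim_{c\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\hat\varphi}\ \mathbb P\big(|\hat\varphi(x)-\varphi(x)|\le c\,\delta_n\big)=0,$$

*where the supremum is over all ordinal estimators.*

Here $P$ is fixed and the estimator may depend on it. No further smoothness or parametric knowledge can therefore remove the barrier.

#### 2.3.2 Estimation of the full frontier from ranks.

Rank the outputs in increasing order and each input in decreasing order, breaking ties by the index of the firm. A point $\mathbf i$ of the lattice $\{1,\dots,n\}^d$ defines a virtual firm, whose $j$th coordinate is the observed value of rank $i_j$. Put

$$r_n=\max\{n^{-1/(\beta+1+\kappa)},\delta_n\},\qquad k_n=\lfloor nr_n^{\beta+1}/4\rfloor .$$

In (A.2) we construct from $\mathcal P$ a deterministic list of subsets of the lattice. Among the listed sets that miss at most $k_n$ of the observed rank vectors, take the first of smallest cardinality. Let $\hat\varphi_R$ be the FDH of its virtual firms, with $\max\emptyset=0$. This estimator is monotone and fully ordinal.

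**Theorem 2.** *Under Assumption 2, $\sup_{P\in\mathcal P}\mathbb E\,D(\hat\varphi_R,\varphi)=O(r_n)$. The bound remains valid if up to $k_n$ observations are replaced by arbitrary points, possibly chosen after seeing the sample.*

**Corollary 1.** *Let $s\ge1$, $\beta\ge0$ and $\mathcal H=\mathcal H(s,\beta,L)$, with $L$ large enough. Then*

$$\inf_{\text{all }\hat\varphi}\ \sup_{\mathcal H}\mathbb E\,D(\hat\varphi,\varphi)\asymp n^{-\frac{s}{s(\beta+1)+p}},\qquad
\inf_{\text{ordinal }\hat\varphi}\ \sup_{\mathcal H}\mathbb E\,D(\hat\varphi,\varphi)\asymp\max\Big\{n^{-\frac{s}{s(\beta+1)+p}},\,n^{-\frac2{\beta+3}}\Big\}.$$

*The second rate is attained by a fully ordinal estimator. The two rates differ if and only if $s(1-\beta)>2p$.*

**Remark 1.** For every $s>1$, a suitably selected order statistic thus improves on the FDH rate. For $\beta=0$, the distances between observations are of no use for the minimax rate until the frontier has more than $2p$ derivatives. For $\beta\ge1$ they never are.

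#### 2.3.3 Estimation of the index.

Let $W$ be the vector of the last $p-1$ inputs. Choose a bandwidth $h\asymp\delta_n$ and an integer $N\asymp nw_n$. Starting after rank $\lfloor n\alpha_0\rfloor$, form $M=\lfloor(\alpha_1-\alpha_0)n/N\rfloor$ blocks of $N$ firms with consecutive output ranks. The subscript $ji$ refers to the $i$th firm of block $j$, and $\tau_i=i/N$.

As a pilot we use Han's estimator $\tilde\theta$, a maximizer of $\sum_{i,l}\mathbb 1\{Y_i>Y_l,\ t_\vartheta(X_i)>t_\vartheta(X_l)\}$. Let $\bar W_j$ be the average of $W_l$ over all firms $l$ of the sample such that

$$|t_{\tilde\theta}(X_l)-\min_it_{\tilde\theta}(X_{ji})|\le n^{-1/4}.$$

Let $\Pi$ be the space of polynomials of degree at most $m$ with zero integral over $[0,1]$. Define

$$L_j(\vartheta)=\frac{\vartheta^\top\bar W_j}{h}+\min_{\pi\in\Pi}\ \log\sum_{i=1}^N\exp\Big\{\pi(\tau_i)-\frac{t_\vartheta(X_{ji})}{h}\Big\}.\tag{2.2}$$

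These functions are convex. Let $\hat\theta$ minimize $\sum_jL_j$, with $\hat\theta=\tilde\theta$ if there is no minimizer, and put

$$\hat\Sigma=\hat A^{-1}\hat B\hat A^{-1},\qquad \hat A=\sum_j\nabla^2L_j(\hat\theta),\qquad \hat B=\sum_j\nabla L_j(\hat\theta)\nabla L_j(\hat\theta)^\top .$$

Formula (2.2) does smooth the extremes of each block, but along the index, so it uses the outputs only through their ranks. Centring $W$ at an estimate of its mean given the index is a standard device in single-index models (see Ichimura 1993).

**Theorem 3.** *Under Assumptions 3 and 4, the matrix $\varepsilon_n^{-2}\hat\Sigma$ and its inverse are bounded in probability, and*

$$\hat\Sigma^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,I_{p-1}).$$

*In particular $\hat\theta-\theta=O_P(\varepsilon_n)$, which is $O_P(n^{-5/6})$ when $\beta=0$.*

Let $\omega_{ji}(\vartheta)$ be the terms of the sum in (2.2) at the minimizing $\pi$, normalized so that $\sum_i\omega_{ji}(\vartheta)=1$. Put $\hat Z_{ji}=t_{\hat\theta}(X_{ji})+h\log\omega_{ji}(\hat\theta)$. Let $\hat\varphi_I(x)$ be the output of the first firm minimizing $|\hat Z_{ji}-t_{\hat\theta}(x)|$. This is an ordinal estimator.

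**Corollary 2.** *Under Assumptions 3 and 4, if $Q(\alpha_0)<t_\theta(x)<Q(\alpha_1)$, then*

$$G^{-1}(\hat\varphi_I(x))-G^{-1}(\varphi(x))=O_P(\delta_n).$$

If $G$ is of class $C^2$ with $G'>0$, Assumption 1 also holds, so $\hat\varphi_I(x)$ attains the barrier of Theorem 1 pointwise.

#### 2.3.4 Optimality of the rate $\varepsilon_n$.

For a measurable function $\psi$, let $\mathcal R_n(\psi)$ be the joint law of the inputs $X_i$ and the ranks of $\psi(X_i)-U_i$, $i\le n$. We write TV for the total variation distance.

**Theorem 4.** *Let Assumption 3 hold, and let $\psi$ be a bounded function such that $\psi(X)$ has a bounded density. There is a constant $C$ such that, for all large $n$ and all measurable $\tilde\psi$,*

$$\mathrm{TV}\big(\mathcal R_n(\psi),\mathcal R_n(\tilde\psi)\big)\le C\,\|\tilde\psi-\psi\|_\infty/\varepsilon_n .$$

*Consequently, if Assumption 4 also holds, there is $c>0$ with the following property. For large $n$ and $|\theta'-\theta|=2c\,\varepsilon_n$, every estimator $\check\theta$ based on the inputs and the output ranks satisfies*

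$$\max_{\vartheta\in\{\theta,\theta'\}}\mathbb P_\vartheta(|\check\theta-\vartheta|\ge c\,\varepsilon_n)\ge1/4,$$

*even if the laws of $X$ and $U$ are known.*

**Remark 2.** The optimality statements concern rates, not constants. The upper bounds require a known $\beta\ge0$; for $\beta<0$ only Theorem 1 is proved. The estimator $\hat\varphi_R$ involves an exhaustive search and serves to identify what is attainable. Resistance to outliers is established for $\hat\varphi_R$ only.

## Appendix: proofs and lemmas

Throughout, $n$ is large, $\delta=\delta_n$, $w=w_n$, and $c,C$ are positive constants that may change from line to line. By (1.2),

$$n\delta^2=w,\qquad nw\delta^{\beta+1}=1,\qquad w=\delta^{(1-\beta)/2}.\tag{A.1}$$

For $|\beta|<1$, both $w$ and $\delta/w$ are negative powers of $n$. We write $\mathrm H^2$ for the squared Hellinger distance. It is subadditive over independent components, and $\mathrm{TV}\le\mathrm H$.

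**Proof of Theorem 1.** Put $y_0=\varphi(x)$ and, for $0\le t\le\delta$,

$$g_t(y)=y+t(1-|y-y_0|/w)_+ .$$

The law $P_t$ of $(X,g_t^{-1}(Y))$ has density $f(x',g_t(y))g_t'(y)$. Let $\chi(u)=u_+^{\beta/2}$. The root densities of $P_t$ and $P$ agree unless $|y-y_0|<w$. In that strip they differ by at most

$$C(t/w)\,\chi(\varphi(x')-g_t(y))+C\,|\chi(\varphi(x')-g_t(y))-\chi(\varphi(x')-y)| .$$

We integrate the squares of these two terms in $y$, according to the value of $v=\varphi(x')-y_0$.

- If $v<-4w$, both vanish.
- If $|v|\le4w$, the integrals are at most $Ct^2w^{\beta-1}$ and $Ct^{\beta+1}$. For the second, bound the two values of $\chi$ separately where $u=\varphi(x')-y\le2t$, and use the bound $Ct^2u^{\beta-2}$ elsewhere. These inputs have volume at most $Cw$.
- If $v>4w$, the integrals are at most $Ct^2v^\beta/w$ and $Cwt^2v^{\beta-2}$. Over these inputs, Assumption 1(b) gives $\int v^\beta dx'\le C$ and $\int v^{\beta-2}dx'\le Cw^{\beta-1}$.

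Since $w^\beta\le1/w$, (A.1) yields

$$n\mathrm H^2(P_t,P)\le Cn(t^2/w+wt^{\beta+1})\le C(t/\delta)^{\beta+1}.$$

Fix an integer $K$ and $c\le1/(4K)$. For $j=1,\dots,K$, let $t_j=4jc\delta$ and $E_j=\{|g_{t_j}(\hat\varphi(x))-y_0|\le c\delta\}$. On $E_j$ we have $|\hat\varphi(x)-y_0|\le2\delta\le w/4$, so the numbers $g_{t_l}(\hat\varphi(x))$ are at least $3c\delta$ apart. The events $E_j$ are therefore disjoint. By (1.1), $P_{t_j}^n(E_j)=P^n(|\hat\varphi(x)-y_0|\le c\delta)$ for every $j$. Averaging over $j$ bounds this probability by $1/K+C(Kc)^{(\beta+1)/2}$. Let $c\to0$ and then $K\to\infty$. □

Theorem 2 rests on the fact that the order statistics can be guessed from a short list.

**Lemma 1.** *Let $V_{(1)}<\dots<V_{(n)}$ be uniform order statistics. Fix $c_0>0$, and let $n\eta\ge1$ and $b\ge\max\{n^{c_0},1/(n\eta^2)\}$. There is a deterministic set of at most $e^{Cb}$ nondecreasing sequences in $[0,1]^n$ that, with probability at least $1-C/n$, contains a sequence $a$ with $\max_i|V_{(i)}-a_i|\le24\eta$.*

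**Proof.** Write $V_{(i)}=\Gamma_i/\Gamma_{n+1}$, where $\Gamma_i$ are the partial sums of independent standard exponential variables. Let $S$ interpolate $\Gamma_i-i$ linearly, with $S(0)=0$. Cover $[0,n+1]$ by consecutive intervals of length $B=\lceil(n\eta)^2\rceil$. At most $3b$ intervals are needed.

Let $K_l$ be the Hölder seminorm of order $1/3$ of $u\mapsto S((l-1+u)B)/\sqrt B$ on $[0,1]$. The $K_l$ are independent. By Kolmogorov's continuity criterion, each of their moments is bounded uniformly in $B$. Put $m_l=1+\lfloor K_l^3\rfloor$. For a large constant $C_1$ and every $q\ge2$, Rosenthal's inequality gives $\mathbb P(\sum_lm_l>C_1b)\le C_qb^{-q/2}$. Hence $\sum_lm_l\le C_1b$ and $\Gamma_{n+1}\ge n/2$ with probability at least $1-C/n$.

Cut the $l$th interval into $m_l$ equal pieces. On each piece, $S$ oscillates by at most $\sqrt B$. Record the numbers $m_l$ and the values of $\lfloor S/\sqrt B\rfloor$ at the left ends of the pieces. These values start at $0$ and move by at most one, so there are at most $6^{C_1b}$ records on the above event.

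Two paths with the same record differ by at most $3\sqrt B\le6n\eta$. Their ratios $\Gamma_i/\Gamma_{n+1}$ then differ by at most $24\eta$. It suffices to keep one sequence of ratios for each record. □

**Proof of Theorem 2.** Take $\eta\in[r_n,2r_n]$ with $1/\eta$ an integer, and put $b=n\eta^{\beta+1}$. Then

$$n\eta\ge b\ge\max\{\eta^{-\kappa},\ 1/(n\eta^2),\ n^{\kappa/(\beta+1+\kappa)},\ 4k_n\}.$$

Replace each sequence $a$ of Lemma 1 by $(a_i-26\eta)_+$, and call the resulting set $\mathcal A$. For $\mathbf a\in\mathcal A^d$, write $\mathbf a(\mathbf i)=(a^1_{i_1},\dots,a^d_{i_d})$. The list defining $\hat\varphi_R$ consists of the whole lattice and the lower subsets

$$B(E,\mathbf a)=\{\mathbf i:\mathbf a(\mathbf i)\in E\},\qquad E\in\mathcal C_\eta,\ \mathbf a\in\mathcal A^d.\tag{A.2}$$

It has at most $e^{Cb}$ members. Let $\hat B$ be the selected one.

We work on the scale $\zeta$. Ties created by outliers can be removed by moving the outliers arbitrarily little, consistently with the ranks, so we assume there are none. Let $\mathbf z(\mathbf i)\in[0,1]^d$ be the virtual firms, and let $\hat A$ be the lower set generated by $\mathbf z(\hat B)$. Then $D(\hat\varphi_R,\varphi)=\lambda(\hat A\,\triangle\,A_P)$.

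For a lower set $E$, put $E^{+t}=\{z\in[0,1]^d:(z-t\mathbf 1)_+\in E\}$. Enlarging one coordinate at a time shows that

$$\lambda(E^{+t}\setminus E)\le dt.\tag{A.3}$$

With probability $1-O(1/n)$, each coordinate of the clean sample satisfies the conclusion of Lemma 1 and has between $n\eta/2$ and $2n\eta$ points in every interval of the grid of mesh $\eta$. We work on this event. Replacing $k_n\le n\eta/4$ points moves each order statistic by at most $2\eta$. Hence some $\mathbf a^*\in\mathcal A^d$ satisfies

$$\mathbf a^*(\mathbf i)\le\mathbf z(\mathbf i)\le\mathbf a^*(\mathbf i)+52\eta\mathbf 1\quad\text{for all }\mathbf i.\tag{A.4}$$

Let $\nu_n$ be the uniform law on the virtual firms. Each grid cube has $\nu_n$-mass between $(\eta/4)^d$ and $(3\eta)^d$. A lower set splits at most one cube in each diagonal chain of cubes, so the split cubes have total volume at most $d\eta$. Therefore, uniformly over lower sets $E,E'$,

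$$\nu_n(E\setminus E')+\eta\asymp\lambda(E\setminus E')+\eta.\tag{A.5}$$

We first bound the missing volume. Let $A_1$ be the lower set generated by $\mathbf a^*(\hat B)$, and let $A'=A_1^{+52\eta}$. By (A.4), $\hat A\subset A'\subset\hat A^{+52\eta}$. The set $A'$ misses at most $2k_n\le b$ clean observations, and it belongs to a deterministic family of at most $e^{Cb}$ sets.

A fixed set whose complement has probability $q$ misses at most $b$ observations with probability at most $e^{b-nq/2}$. By a union bound, $P(\zeta\notin A')\le Cb/n=C\eta^{\beta+1}$ outside an event of probability $e^{-b}$. Assumption 2(a) and (A.3) then give

$$\lambda(A_P\setminus\hat A)\le C\eta.\tag{A.6}$$

We next bound the excess volume. Let $E^*\in\mathcal C_\eta$ be the set associated with $A_P$ in Assumption 2(b), and let $E'=(E^*)^{+52\eta}$. By (A.4), $B(E^*,\mathbf a^*)$ contains the rank vectors of all unreplaced observations, and its virtual firms lie in $E'$. Since $\hat B$ is a lower subset of the lattice, $\nu_n(\hat A)=|\hat B|/n^d$.

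Minimality of $\hat B$ thus gives $\nu_n(\hat A)\le\nu_n(E')$, that is, $\nu_n(\hat A\setminus E')\le\nu_n(E'\setminus\hat A)$. As $\lambda(E'\setminus A_P)\le C\eta$, (A.5) and (A.6) yield $\lambda(\hat A\setminus A_P)\le C\eta$. The loss is at most one on the exceptional events, and the result follows. □

**Proof of Corollary 1.** *Upper bounds.* If $E$ lies below the frontier, integration in $y$ and Jensen's inequality give $P(E)\ge c\lambda(E)^{\beta+1}$. The marginal densities are bounded, so Assumption 2(a) holds.

A Hölder ball of order $s$ on $[0,1]^p$ has sup-norm entropy $O(\eta^{-p/s})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Hence $\mathcal H$ splits into at most $\exp(C\eta^{-p/s})$ groups, within which the frontiers and the marginal distribution functions differ by at most $\eta$. For $P,P'$ in one group, $A_P\subset A_{P'}^{+C\eta}\subset A_P^{+2C\eta}$. By (A.3), Assumption 2(b) holds with $\kappa=p/s$, and Theorem 2 applies.

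For the unrestricted bound, put $\eta=n^{-s/(s(\beta+1)+p)}$. Raise an $\eta$-net of frontiers by $\eta$, and select the member $\hat\varphi$ of smallest integral that envelops the data. The union bound used for (A.6) gives $\int(\varphi-\hat\varphi)_+\le C\eta$ with probability $1-O(1/n)$. Also $\int\hat\varphi\le\int\varphi+2\eta$. The risk is thus $O(\eta)$.

*Lower bounds.* We construct laws with uniform margins. Let $\varphi_0(x)=\chi(x_1+\dots+x_p)$, where $\chi$ is smooth and nondecreasing, $\chi(t)=3/4+t$ on $[0,1/8]$, and $\chi=1$ on $[1/3,\infty)$. Fix a closed cube $D_0$ in the interior of $\{x\ge0:\sum_jx_j\le1/8\}$. Let $2/3\le\varphi\le\varphi_0$, with $\varphi=\varphi_0$ outside $D_0$. On the box $K=[0,1/3]^p\times[2/3,1]$ put

$$e(x,y)=1-\{\varphi_0(x)-y\}_+^\beta\,\mathbb 1(y<\varphi(x)),$$

and put $e=0$ elsewhere. Let $e_X=\int e\,dy$, $e_Y=\int e\,dx$ and $\bar e=\iint e\le1/9$. Let $u_X$ and $u_Y$ be the uniform densities on $[0,1]^p\setminus[0,1/3]^p$ and $[0,2/3)$. Then

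$$f_\varphi(x,y)=1-e(x,y)+e_X(x)u_Y(y)+u_X(x)e_Y(y)-\bar e\,u_X(x)u_Y(y)$$

has uniform margins, equals $1-e$ on $K$, and is at least $3/4$ on the rest of the cube. Its frontier is $\varphi$, and it satisfies the density bound in the definition of $\mathcal H$.

Subtract from $\varphi_0$ any subfamily of about $t^{-p}$ disjoint smooth bumps in $D_0$, each of width $t$ and height $ct^s$. For small $c$, these frontiers are monotone because $s\ge1$, and the laws belong to $\mathcal H$. Changing one bump changes the frontier by $ct^{s+p}$ in $L^1$, and the density by at most $Ct^{s(\beta+1)+p}$ in $L^1$. Choose $t$ so that the latter bound equals $1/(2n)$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) bounds the minimax risk below by $ct^s$, which is the first rate.

If $\beta<1$, the density $f_{\varphi_0}$ satisfies Assumption 1 at every $x\in D_0$. Indeed $\varphi_0$ is linear where its values lie in $(3/4,7/8)$, and $e_Y$ is smooth on that interval. Theorem 1 and Fatou's lemma bound the risk of ordinal estimators below by $c\delta_n$. If $\beta\ge1$, the first rate is already larger than $\delta_n$. □

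We now prepare the proof of Theorem 3. Let $\mathcal F$ be generated by $(T_i,U_i)_{i\le n}$. The blocks and the weights $\omega_{ji}(\theta)$ are $\mathcal F$-measurable. Given $\mathcal F$, the $W_i$ are independent, with means $\mu(T_i)$, where $\mu(t)=\mathbb E(W|T=t)$.

Let $J'$ be a compact interval containing $[Q(\alpha_0),Q(\alpha_1)]$ in its interior, and let $J$ be a compact interval containing $J'$ in its interior, with $f_T>0$ on $J$. On $J$, the function $\mu$ is Lipschitz and $\operatorname{Var}(W|T=t)\ge cI$, since this matrix is continuous in $t$ and the conditional law has a density. The distribution function $F$ of $Z$ is of class $C^{m+1}$, with $F'>0$ on $J$. Let $z_j$ be the order statistic of $Z$ immediately preceding block $j$. The event $\Omega_n$ that all $z_j$ and $Z_{ji}$ lie in $J'$ has probability tending to one.

By compactness, $\max_{[0,1]}\pi\ge c\|\pi\|_\infty$ and $\|\pi'\|_\infty\le C\|\pi\|_\infty$ on $\Pi$. Hence there is an integer $k\ge m+2$ such that, for any points $t_l\in I_l=((l-1)/k,l/k]$,

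$$\max_{l\le k}\pi(t_l)\ge c\|\pi\|_\infty\quad\text{for all }\pi\in\Pi.\tag{A.7}$$

The inner criterion in (2.2) is therefore coercive and strictly convex, and its minimizer is unique.

**Lemma 2.** *There are $\mathcal F$-measurable variables $\rho_j\ge1$ with $\sup_{n,j}\mathbb E(\rho_j^q\mathbb 1_{\Omega_n})<\infty$ for every $q$, such that on $\Omega_n$:*

*(i) $|Z_{ji}-z_j|\le Cw+h\rho_j$ for all $i$;*

*(ii) each $I_l$ contains some $\tau_i$ with $U_{ji}\le h\rho_j$;*

*(iii) $|\log\omega_{ji}(\vartheta)+U_{ji}/h|\le C\rho_j$ for all $i$ and all $|\vartheta-\theta|\le h$.*

*In particular $h\max_j\rho_j=o_P(w)$.*

**Proof.** Let $q_j$ be the Taylor polynomial of degree $m$, at $0$, of $\tau\mapsto Q(F(z_j)+\tau N/n)$. Define

$$\rho_j=1+\max_i\frac{|Z_{ji}-q_j(\tau_i)|}{h}+\sum_ie^{-U_{ji}/h}+\max_{l\le k}\min_{\tau_i\in I_l}\frac{U_{ji}}h .$$

Then (i) and (ii) hold. Since $w^{m+1}\le\delta$, the second term is at most $C+C\max_i|F(Z_{ji})-F(z_j)-i/n|/h$. By exchangeability of uniform spacings, this maximum has the law of $\max_{i\le N}|V_{(i)}-i/n|$. The representation $V_{(i)}=\Gamma_i/\Gamma_{n+1}$ and Doob's inequality bound its $L^q$ norm by $C_q\sqrt N/n\asymp h$.

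Given all the $Z_i$, the $U_i$ are independent with densities $f_T(Z_i+u)f_U(u)/F'(Z_i)$. For $Z_i\in J'$, these densities have uniformly bounded supports, are at most $Cu^\beta$, and are at least $cu^\beta$ for small $u$. Recall that $Nh^{\beta+1}\asymp1$. The third term of $\rho_j$ is thus a sum of conditionally independent $[0,1]$-valued variables with bounded total mean. The fourth exceeds $t$ with conditional probability at most $k\exp(-ct^{\beta+1})$. The moment bounds follow, and they imply the last assertion because $h/w$ is of the order of a negative power of $n$.

For (iii), write $t_\vartheta(X_{ji})/h=q_j(\tau_i)/h+U_{ji}/h+e_i$, where $|e_i|\le C\rho_j$. Up to a constant, $q_j/h$ can be absorbed into $\pi$. Hence

$$\log\omega_{ji}(\vartheta)=\pi^*(\tau_i)-U_{ji}/h-e_i-\Phi(\pi^*),$$

where $\pi^*$ minimizes $\Phi(\pi)=\log\sum_i\exp\{\pi(\tau_i)-U_{ji}/h-e_i\}$. We have $\Phi(0)\le C\rho_j$. By (ii) and (A.7), $\Phi(\pi)\ge c\|\pi\|_\infty-C\rho_j$. Thus $\|\pi^*\|_\infty+|\Phi(\pi^*)|\le C\rho_j$. □

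**Lemma 3.** $\max_j\big|\bar W_j-\sum_i\omega_{ji}(\theta)\mu(T_{ji})\big|=o_P(M^{-1/2})$.

**Proof.** Let $\Psi(\vartheta)=\mathbb P\{Y_1>Y_2,\ t_\vartheta(X_1)>t_\vartheta(X_2)\}$ and $\Delta_\vartheta=t_\vartheta(X_1)-t_\vartheta(X_2)$. By symmetry of $U_1-U_2$,

$$\Psi(\theta)-\Psi(\vartheta)=\tfrac12\mathbb P\big(|U_1-U_2|<|\Delta_\theta|,\ \Delta_\theta\Delta_\vartheta<0\big)\ge c\min(|\vartheta-\theta|^2,1).$$

The inequality holds because $\mathbb P(|U_1-U_2|<t)\ge ct$ for small $t$, and $(\Delta_\theta,W_1-W_2)$ has a density bounded below near the origin. Han's criterion, divided by $n(n-1)$, is a U-process indexed by a Vapnik-Chervonenkis class. By Hoeffding's representation as an average of empirical processes, it is uniformly within $O_P(n^{-1/2})$ of $\Psi$. Therefore $\tilde\theta-\theta=O_P(n^{-1/4})$. Lemma 2 then gives

$$\max_j|\min_it_{\tilde\theta}(X_{ji})-z_j|=O_P(w+n^{-1/4}).$$

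The empirical means of $(1,W)\mathbb 1\{|t_\vartheta(X)-t|\le n^{-1/4}\}$ are likewise within $O_P(n^{-1/2})$ of their expectations, uniformly in $(\vartheta,t)$. Since the density of $X$ is Lipschitz, these expectations equal

$$2n^{-1/4}\big\{f_T(z)(1,\mu(z))+O(n^{-1/4}+|t-z|+|\vartheta-\theta|)\big\}$$

for any $z\in J$. Hence $\max_j|\bar W_j-\mu(z_j)|=O_P(w+n^{-1/4})$.

The entropy of the weights is at most $\log N$, so Lemma 2(iii) gives $\sum_i\omega_{ji}(\theta)U_{ji}\le h(C\rho_j+\log N)$. As $\mu$ is bounded, $|\mu(t)-\mu(z)|\le C|t-z|$ for $z\in J'$ and all $t$. With Lemma 2(i), this yields $\max_j|\sum_i\omega_{ji}(\theta)\mu(T_{ji})-\mu(z_j)|=O_P(w)$. Finally $w+n^{-1/4}=o(M^{-1/2})$, because $M\asymp1/w\le n^{1/3}$. □

**Proof of Theorem 3.** Put $K_j(v)=L_j(\theta+hv)$, and let $\omega_{ji}$ be evaluated at $\theta+hv$. Differentiation and elimination of $\pi$ give, for every vector $a$,

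$$\nabla K_j(v)=\bar W_j-\sum_i\omega_{ji}W_{ji},\qquad a^\top\nabla^2K_j(v)\,a=\min_{\deg q\le m}\sum_i\omega_{ji}\{a^\top W_{ji}-q(\tau_i)\}^2.\tag{A.8}$$

Both derivatives are bounded by a constant.

We next control the third derivatives for $|v|\le1$. The derivatives in $(\pi,v)$ of the log-sum in (2.2) are cumulants of bounded variables, so those of order at most three are bounded. Choose, $\mathcal F$-measurably, $k$ firms as in Lemma 2(ii). By Lemma 2(iii), each has weight at least $e^{-C\rho_j}$. Applying (A.7) to $\pi$ and $-\pi$ shows that the weighted variance of $\pi(\tau_i)$ is at least $e^{-C\rho_j}\|\pi\|_\infty^2$. This variance is the Hessian form of the inner criterion at its minimizer.

By the implicit function theorem, the third derivatives of $K_j$ are at most $e^{C\rho_j}$. For any $\eta_n\to0$ we obtain, on $\Omega_n$,

$$\frac1M\sum_j\sup_{|v|\le\eta_n}\|\nabla^2K_j(v)-\nabla^2K_j(0)\|\le\frac1M\sum_j\min(C,\eta_ne^{C\rho_j})=o_P(1).\tag{A.9}$$

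Let $\xi_j=\sum_i\omega_{ji}(\theta)\{W_{ji}-\mu(T_{ji})\}$. Given $\mathcal F$, the pairs $(\xi_j,\nabla^2K_j(0))$ are independent and bounded, and the $\xi_j$ are centred. By Lemma 3, $\nabla K_j(0)=-\xi_j+o_P(M^{-1/2})$ uniformly in $j$. Put

$$S=\frac1{\sqrt M}\sum_j\xi_j,\qquad \bar A=\frac1M\sum_j\mathbb E(\nabla^2K_j(0)|\mathcal F),\qquad \bar B=\frac1M\sum_j\mathbb E(\xi_j\xi_j^\top|\mathcal F).$$

We claim that $\bar A^{-1}$ and $\bar B^{-1}$ are $O_P(1)$. With probability tending to one, all the chosen firms have $T_{ji}\in J$. Keeping only these firms gives $\mathbb E(\xi_j\xi_j^\top|\mathcal F)\ge e^{-C\rho_j}I$.

Doing the same in (A.8) bounds $a^\top\nabla^2K_j(0)a$ below by $e^{-C\rho_j}$ times the squared norm of an orthogonal projection of their values $a^\top W_{ji}$. This projection is $\mathcal F$-measurable and has rank $k-m-1\ge1$. Hence $\mathbb E(\nabla^2K_j(0)|\mathcal F)\ge e^{-C\rho_j}I$ as well. The claim follows from Jensen's inequality, since $M^{-1}\sum_j\rho_j=O_P(1)$.

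By (A.9) and the conditional Chebyshev inequality, uniformly for bounded $u$,

$$\sum_j\{K_j(u/\sqrt M)-K_j(0)\}=-u^\top S+\tfrac12u^\top\bar Au+o_P(1).$$

The left side is convex. With probability tending to one, its minimum over a sphere of any fixed radius centred at $\bar A^{-1}S$ exceeds its value at the centre. Its minimizers then exist and lie inside the sphere, so

$$\hat\theta-\theta=hM^{-1/2}\{\bar A^{-1}S+o_P(1)\}.$$

Similarly, (A.8), (A.9) and the conditional Chebyshev inequality give $\hat A=Mh^{-2}\{\bar A+o_P(1)\}$ and $\hat B=Mh^{-2}\{\bar B+o_P(1)\}$. Thus

$$\hat\Sigma=h^2M^{-1}\{\bar\Sigma+o_P(1)\},\qquad \bar\Sigma=\bar A^{-1}\bar B\bar A^{-1},$$

where $\bar\Sigma$ and $\bar\Sigma^{-1}$ are $O_P(1)$ and $h^2/M\asymp\varepsilon_n^2$.

Given $\mathcal F$, the vector $\bar\Sigma^{-1/2}\bar A^{-1}S$ has identity covariance. It is a sum of independent centred terms with a common $\mathcal F$-measurable bound of order $O_P(M^{-1/2})$. Lindeberg's theorem, applied conditionally, completes the proof. □

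**Proof of Corollary 2.** With probability tending to one, $|\hat\theta-\theta|\le h$. Lemma 2(iii) then gives $|\hat Z_{ji}-Z_{ji}|\le Ch\rho_j$ for all $j,i$.

Let $t=t_\theta(x)$, and let $j_0$ be the deterministic index of the block containing rank $\lfloor nF(t)\rfloor$. Uniform order statistics are within $O_P(n^{-1/2})=o_P(w)$ of their means, uniformly. Hence, with probability tending to one, both $Z_{ji}$ and $\hat Z_{ji}$ are at distance at least $cw$ from $t$ whenever $|j-j_0|\ge2$.

In the three remaining blocks $\rho_j=O_P(1)$, and some $Z_{ji}$ is within $O_P(1/n)$ of $t$. Since $t_{\hat\theta}(x)-t=o_P(h)$, the selected firm satisfies $Z_{ji}-t=O_P(h)$. □

**Proof of Theorem 4.** We may assume that $0<\Delta:=\|\tilde\psi-\psi\|_\infty\le\varepsilon_n$, so that $\Delta\le\delta$. The idea is to hide the perturbation behind a random change of the output scale, which leaves the ranks unchanged.

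*Step 1: randomization.* Divide the line into cells of length $w$. We pass from $\psi$ to $\tilde\psi$ first at the inputs for which $\psi(x)$ lies in an even cell, and then at the others. By the triangle inequality, it suffices to treat a path $\psi_t=\psi_0+te$, $0\le t\le\Delta$, where $|e|\le1$, $|\psi_t-\psi|\le\delta$, and $e(x)=0$ unless $\psi(x)$ lies in a cell of a given parity. Call these cells active.

Enlarging each active cell by $w/2$ on both sides gives intervals $I$ that tile the line. Let $\Lambda$ equal one within distance $w/4$ of the active cells, vanish at the ends of the intervals, and be linear in between. For $\xi\in[0,1]$, the map $g_\xi(y)=y-\xi\delta\Lambda(y)$ sends each $I$ onto itself, with $g_\xi'\ge1/2$.

Consider a Poisson sample of mean size $2n$ from $(X,\psi_t(X)-U)$. In each of the $O(1/w)$ intervals $I$ meeting $[\inf\psi-1,\sup\psi+1]$, apply $g_{\xi_I}^{-1}$ to the outputs. The $\xi_I$ are independent, with density $p_0(\xi)=30\xi^2(1-\xi)^2$ on $[0,1]$.

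With a probability that exceeds $1/2$ and does not depend on $t$, there are at least $n$ points. The inputs and relative ranks of $n$ of them, drawn at random, then have law $\mathcal R_n(\psi_t)$. It therefore suffices to show that the transformed processes at $t=0$ and $t=\Delta$ satisfy $\mathrm H^2\le C\Delta^2/\varepsilon_n^2$.

Their restrictions to different intervals are independent. Outside the randomized intervals all depths exceed $1/2$, so that part contributes at most

$$Cn\Delta^2\int_{1/2}^\infty(f_U')^2/f_U\le C\Delta^2/\varepsilon_n^2 .$$

As $\varepsilon_n^2=\delta^2w$, it remains to prove that each randomized interval contributes at most $C\Delta^2/\delta^2$.

*Step 2: a parametrization that follows the frontier.* Fix such an interval $I$. Given $\xi=\xi_I$, a configuration $\mathbf s=\{(x_i,y_i)\}$ in it has likelihood

$$e^{-m(t)}\prod_i2nf_U(u_i)g_\xi'(y_i),\qquad u_i=\psi_t(x_i)-y_i+\xi\delta\Lambda(y_i).$$

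Here each point is referred to $P_X\otimes\lambda$, and $m(t)=2n\mathbb P(\psi_t(X)-U\in I)$ is Lipschitz in $t$. The depths $u_i$ form a Poisson process with intensity at most $Cnwf_U$. For $\xi>0$, the likelihood is positive exactly when $\xi$ exceeds

$$\xi_t(\mathbf s)=\max\Big\{0,\ \max_i\frac{y_i-\psi_t(x_i)}{\delta\Lambda(y_i)}\Big\}.$$

Suppose that $e(x_i)\ne0$ and $\Lambda(y_i)<1$. Then $|y_i-\psi(x_i)|>w/4$. If $y_i>\psi(x_i)$, the configuration is impossible for all $t$ and $\xi$, and we discard it. Otherwise the $i$th ratio is negative for all $t$. Hence $\xi_t$ is piecewise linear in $t$, with $|\dot\xi_t|\le1/\delta$.

Let $q_t$ be the joint density of $(\mathbf s,\eta)$, where $\eta=\xi-\xi_t(\mathbf s)>0$. For fixed $(\mathbf s,\eta)$ we have $u_i\ge\eta\delta\Lambda(y_i)>0$ for all $t$. Since $\sqrt{p_0}$ is Lipschitz on the line, $\sqrt{q_t}$ is Lipschitz in $t$. Discarding $\eta$ can only reduce the Hellinger distance, so the contribution of $I$ is at most

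$$\int(\sqrt{q_\Delta}-\sqrt{q_0})^2\le\frac\Delta4\int_0^\Delta\mathbb E_t(\partial_t\log q_t)^2\,dt.\tag{A.10}$$

We show that the last integrand is at most $C/\delta^2$ for almost every $t$.

*Step 3: the regular part of the score.* Write $\sigma=f_U'/f_U=\sigma_1+\sigma_2$, where $\sigma_1(u)=(\beta/u)\mathbb 1(u\le\delta)$. By Assumption 3 and (A.1),

$$nw\int\sigma_1f_U\le C/\delta,\qquad nw\int\sigma_2^2f_U\le C/\delta^2,\qquad nwf_U(0+)\le C/\delta.\tag{A.11}$$

With $\dot u_i=e(x_i)+\dot\xi_t\delta\Lambda(y_i)$, the score is

$$\partial_t\log q_t=S_1+\dot\xi_t\{S_2+p_0'(\xi)/p_0(\xi)\}+S_3,$$

where

$$S_1=\sum_ie(x_i)\sigma_2(u_i)-m'(t),\qquad S_2=\delta\sum_i\Big\{\Lambda(y_i)\sigma_2(u_i)-\frac{\Lambda'(y_i)}{g_\xi'(y_i)}\Big\},\qquad S_3=\sum_i\sigma_1(u_i)\dot u_i .$$

Given $\xi$, the variances of the Poisson sums $S_1$ and $S_2$ are at most $C/\delta^2$ and $C(1+n\delta^2/w)\le C$, by (A.11).

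To bound their means, first replace $\sigma_2$ by $\sigma$. Integration in $y$ leaves only the boundary terms at the frontier. The two means are then

$$-2nf_U(0+)\,\mathbb E\big[e(X)\mathbb 1(\psi_t(X)\in I)\big],\qquad -2n\delta f_U(0+)\,\mathbb E\big[\Lambda(g_\xi^{-1}(\psi_t(X)))\mathbb 1(\psi_t(X)\in I)\big],$$

with expectations over $X$. For the second we used that its integrand is $-2n\delta\,\partial_y\{\Lambda(y)f_U(u)\}$ and that $\Lambda$ vanishes at the ends of $I$. By (A.11), these means are $O(1/\delta)$ and $O(1)$, and removing $\sigma_1$ preserves these orders. Since $\int(p_0')^2/p_0<\infty$ and $|\dot\xi_t|\le1/\delta$, the score without $S_3$ has second moment at most $C/\delta^2$.

*Step 4: the singular part.* If $\beta=0$, then $S_3=0$. Let $\beta>0$, and let $N_\delta$ be the number of depths in $(0,\delta]$. Given $\xi$, it is Poisson with bounded mean. If $u_i\le\delta$ and $e(x_i)\neq0$, then $\Lambda(y_i)=1$. So $|\dot u_i|\le2\Lambda(y_i)$ for every point contributing to $S_3$.

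If $\xi_t=0$, then $u_i\ge\xi\delta\Lambda(y_i)$ for all $i$, and $|S_3|\le2N_\delta/(\xi\delta)$.

If $\xi_t>0$, let $i^*$ attain the maximum that defines it. This index minimizes $u_i/\Lambda(y_i)$, and $u_{i^*}=\eta\delta\Lambda(y_{i^*})$. Hence $\dot u_{i^*}=0$ for almost every $t$. For $i\ne i^*$,

$$u_i/\Lambda(y_i)\ge\max(u_i,u_{i^*})\ge u_{(2)},$$

where $u_{(2)}$ is the second smallest depth, taken infinite if there are fewer than two points. Thus $|S_3|\le2N_\delta/u_{(2)}$.

Now $\mathbb E\,\xi^{-2}<\infty$, and $\mathbb P(u_{(2)}\le z\delta\,|\,\xi)\le Cz^{2\beta+2}$ for $z\le1$. As $2\beta+2>2$, Hölder's inequality gives $\mathbb E_tS_3^2\le C/\delta^2$. Together with (A.10), this proves the first assertion.

For the second, apply the first to $\psi=t_\theta$ and $\tilde\psi=t_{\theta'}$ on the support of $X$. For small $c$ the total variation distance is at most $1/2$. The events $\{|\check\theta-\theta|<c\varepsilon_n\}$ and $\{|\check\theta-\theta'|<c\varepsilon_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$. □
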